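# QUANTUM AND CLASSICAL MEMORY–SAMPLE TRADEOFFS FOR THE OPTIMAL LOSS OF RADIAL BASIS FUNCTION NETWORKS

Claude

*Autonomous unpublished manuscript*

We study how many samples $T$ and how much memory $S$ are needed to estimate the optimal loss of a Gaussian radial basis function (RBF) network with regularization $1/M$. The input is a stream of independent classical samples with bounded coordinates and labels. In dimension $N$, a quantum computer achieves additive error $\epsilon$ with $O(M/\epsilon^3)$ samples and $N\,\mathrm{polylog}(MN/\epsilon)$ qubits, without qRAM or any assumption on sparsity or conditioning. For every $\delta>0$ there is a constant $\epsilon>0$ such that, already in dimension $\mathrm{polylog}\,M$, a classical learner that works for all such distributions needs $TS\ge M^{2-\delta}$. This bound is unconditional and tight up to $M^{\delta+o(1)}$. The main tool is a lifting theorem for independent samples. It uses a noisy gadget of constant size, and shows that under any product distribution on $n$ hidden bits, a classical learner is simulated by a decision tree of depth $O((1+T/n)Sn^{\delta})$.

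*Keywords*: quantum machine learning, radial basis function network, memory–sample tradeoff, lifting theorem

## 1 Introduction

### 1.1 Backgrounds

Shao [1] proposed to train RBF networks by representing samples as coherent states and applying the HHL algorithm [2]. The aim was an exponential advantage in the number of samples. The proposal needs qRAM and a small condition number. However, for samples from a fixed distribution, the condition number grows at least linearly with their number [3]. This leaves open what a quantum computer provably gains when it receives ordinary random samples and nothing else.

Memory is a resource for which unconditional answers are possible. Exponential quantum savings are known for streams in adversarial order [4, 5], against multi-pass algorithms [6], and for streams in random order [7, 8]. The closest work is that of Zhao et al. [9], who obtain such savings for classification and dimension reduction. They derive memory–sample tradeoffs from query lower bounds, in a model that allows correlations between successive samples.

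Learning theory normally assumes independent samples, and this makes lower bounds harder. Every stretch of the stream contains every kind of sample, so the stream cannot be divided between two players who hold different halves of the input. Hence the lifting theorems of communication complexity [10, 11] do not apply directly. We prove a lifting theorem for independent samples and use it to determine the tradeoff for RBF networks.

### 1.2 Radial basis function networks

We rescale the width to 1 and write $G(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2)$. An RBF network and its norm are

$$f(\mathbf x)=\sum_j w_jG(\mathbf x,\mathbf m^{(j)}),\qquad \|f\|^2=\sum_{i,j}w_iw_jG(\mathbf m^{(i)},\mathbf m^{(j)}).$$

Let $\mathcal D$ be a distribution of samples $(\mathbf x,r)\in[-B,B]^N\times[-1,1]$, and let $M\ge1$. The *optimal loss* is

$$\mathcal L_M(\mathcal D)=\inf_f\Big\{\mathbb E\,(f(\mathbf x)-r)^2+\frac1M\|f\|^2\Big\}\in[0,1].\tag{1.1}$$

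The infimum is over all networks, with any number of centers placed anywhere. If $\mathcal D$ is uniform on $M$ training samples with kernel matrix $A$, then $\mathcal L_M=\mathbf r^T(A+I)^{-1}\mathbf r/M$. It is then attained by a network whose centers are the samples, called type I in [1]. Estimating (1.1) tells us how well RBF networks of a given width can fit the data.

A classical *$(T,S)$-learner* reads $T$ independent samples one at a time and keeps $S\ge1$ bits between samples. Its computation is unrestricted. It sees the current sample exactly, knows the time, and has free access to a random string. A quantum learner receives the same classical samples, and we count all of its qubits and classical workspace. The notation $\widetilde O$ hides factors polynomial in $B$ and $\log(TMN/\epsilon)$.

### 1.3 Results and basic ideas

A quantum learner estimates (1.1) to error $\epsilon$ with $O(M/\epsilon^3)$ samples, $\widetilde O(N)$ qubits and $\widetilde O(N)$ gates per sample (theorem 2). For every $\delta>0$, a classical learner needs $TS\ge M^{2-\delta}$ in the worst case, for a small constant $\epsilon$ depending on $\delta$ and a dimension $N=\mathrm{polylog}\,M$ (theorem 4). At that accuracy and dimension, and omitting polylogarithmic factors, the comparison is as follows.

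| Learner | Samples | Memory |
|---|---|---|
| Quantum | $M$ | polylogarithmic |
| Classical, with $O(M)$ samples | $M$ | between $M^{1-\delta}$ and $M$ |
| Classical, with polylogarithmic memory | at least $M^{2-\delta}$ | polylogarithmic |

The quantum algorithm runs the kernel least mean square (LMS) rule [12], with each update implemented as a rotation (theorem 1). That LMS conserves an energy is known in adaptive filtering [13]. Shao and Xiang [14] implemented the related Kaczmarz update by a unitary, with one new ancilla per iteration. We use a clock register instead, in the spirit of [15].

The main contribution is the lifting theorem (theorem 3). Each hidden bit is split into a constant number of shares, and a sample is a noisy copy of one random share. We cut the stream into short blocks and argue as follows.

1. The shares have total influence $O(S)$ on the state at the end of a block. This is a Fisher information bound of the kind used in [16].
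2. If the accumulated influence of the shares of a bit is small, the states reveal almost nothing about that bit.
3. A decision tree should therefore query a bit once its influence becomes large. However, influences depend on shares that the tree does not know. We open a random half of the shares and show, by reverse hypercontractivity [17], that they determine an adequate upper bound on every influence.

We apply the theorem to $k$-Forrelation [18], using results of Bansal and Sinha [19] and Tal [20]. Hiding Forrelation behind a gadget follows [9, 21], and the form of the tradeoff follows [9].

## 2 Training RBF networks in one pass

### 2.1 Training the network

As in [1], consider the coherent states

$$|\psi_{\mathbf x}\rangle=\bigotimes_{i=1}^N e^{-x_i^2/2}\sum_{j\ge0}\frac{x_i^j}{\sqrt{j!}}|j\rangle,\qquad \langle\psi_{\mathbf x}|\psi_{\mathbf x'}\rangle=G(\mathbf x,\mathbf x').$$

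We identify a network $f$ with the vector $|f\rangle=\sum_jw_j|\psi_{\mathbf m^{(j)}}\rangle$. This vector has norm $\|f\|$, and $f(\mathbf x)=\langle\psi_{\mathbf x}|f\rangle$. For a step size $\eta\in(0,1]$ and a decay $c\in(0,1]$, the LMS rule starts from $f_0=0$ and sets

$$e_t=r^{(t)}-f_{t-1}(\mathbf x^{(t)}),\qquad |f_t\rangle=c\big(|f_{t-1}\rangle+\eta e_t|\psi_{\mathbf x^{(t)}}\rangle\big).\tag{2.1}$$

The circuit has a clock with values $0,\dots,T$, a flag with values $0,1,2$, and a Fock register. For $t\ge1$ write $|\underline t\rangle=|t,0\rangle|\mathrm{vac}\rangle$. The initial state is $T^{-1/2}\sum_{t=1}^T|\underline t\rangle$. When sample $t$ arrives, we perform three steps.

**Step 1.** Rotate $|\underline t\rangle$ to $r^{(t)}|\underline t\rangle+\sqrt{1-(r^{(t)})^2}\,|t,1\rangle|\mathrm{vac}\rangle$.

**Step 2.** In the plane of $|\underline t\rangle$ and $|0,0\rangle|\psi_{\mathbf x^{(t)}}\rangle$, map the amplitudes $(a,b)$ to

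$$\big((1-\eta)a-\sqrt{\eta(2-\eta)}\,b,\ \ \sqrt{\eta(2-\eta)}\,a+(1-\eta)b\big).$$

**Step 3.** On the clock and flag, rotate $|0,0\rangle$ to $c|0,0\rangle+\sqrt{1-c^2}\,|t,2\rangle$.

Put $\Lambda=\sqrt{(2-\eta)/\eta}$, and suppress the common factor $T^{-1/2}$. Suppose that the component on $|0,0\rangle$ is $\Lambda|f_{t-1}\rangle$ before sample $t$. In Step 2 we have $a=r^{(t)}$ and $b=\Lambda f_{t-1}(\mathbf x^{(t)})$. Thus $b$ increases by $\Lambda\eta e_t$, and $a$ becomes $(2-\eta)e_t-r^{(t)}$. After Step 3 the component on $|0,0\rangle$ is $\Lambda|f_t\rangle$. No later step touches clock value $t$. By induction, the final state is

$$\frac1{\sqrt T}\Big(\Lambda|0,0\rangle|f_T\rangle+\sum_{t=1}^T\big((2-\eta)e_t-r^{(t)}\big)|\underline t\rangle\Big)+|\perp\rangle,\tag{2.2}$$

where $|\perp\rangle$ has a nonzero flag.

To implement Step 2, undo the preparation of $|\psi_{\mathbf x^{(t)}}\rangle$ controlled on clock value 0, rotate two basis states, and redo the preparation. The photon number of each mode is Poisson with mean at most $B^2$. Truncating each mode at $O(B^2+\log(TN/\epsilon))$ photons and rounding the sample therefore changes $|\psi_{\mathbf x^{(t)}}\rangle$ by $O(\epsilon/T)$, with as small a constant as we wish. The operator of Step 2 changes by the same order. The truncated state is a product state and takes $\widetilde O(N)$ gates to prepare. We have proved the following.

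**Theorem 1** *For any stream of $T$ samples in $[-B,B]^N\times[-1,1]$, the state (2.2) can be prepared to error $\epsilon$ in one pass, with $\widetilde O(N)$ qubits and classical bits and $\widetilde O(N)$ gates per sample.*

### 2.2 Estimating the optimal loss

Let the samples be independent with law $\mathcal D$. Take $\eta=1$, $\lambda=1/M$ and $c=1/(1+\lambda)$. Define

$$\Sigma=\mathbb E|\psi_{\mathbf x}\rangle\langle\psi_{\mathbf x}|,\qquad |b\rangle=\mathbb E\,r|\psi_{\mathbf x}\rangle,\qquad |f^*\rangle=(\Sigma+\lambda)^{-1}|b\rangle .$$

Then $0\le\Sigma\le I$ and $\mathcal L_M=\mathbb Er^2-\langle b|f^*\rangle$. In particular, $0\le\langle b|f^*\rangle\le1$. Taking expectations in (2.1) gives $\mathbb E|f_t\rangle=|f^*\rangle-c^t(I-\Sigma)^t|f^*\rangle$. Sample $t$ is independent of $f_{t-1}$, so

$$\mathbb E[r^{(t)}e_t]-\mathcal L_M=c^{t-1}\langle b|(I-\Sigma)^{t-1}(\Sigma+\lambda)^{-1}|b\rangle\in[0,c^{t-1}].$$

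Hence, over a run of $T_0=\lceil4(M+1)/\epsilon\rceil$ samples, the mean of $Y=T_0^{-1}\sum_tr^{(t)}e_t$ is within $\epsilon/4$ of $\mathcal L_M$.

Add a qubit in state $|+\rangle$ that controls Steps 2 and 3. At the end, measure $X\otimes\sum_t|\underline t\rangle\langle\underline t|$. By (2.2), the outcome has mean $T_0^{-1}\sum_tr^{(t)}(e_t-r^{(t)})$. Adding the classically computed average of $(r^{(t)})^2$ gives a number in $[-1,2]$ with mean $Y$. We implement each run to error $\epsilon/8$, which changes this mean by at most $\epsilon/4$, and average $O(\epsilon^{-2})$ runs. Chebyshev's inequality gives

**Theorem 2** *For every distribution $\mathcal D$ on $[-B,B]^N\times[-1,1]$, a quantum learner estimates $\mathcal L_M(\mathcal D)$ to additive error $\epsilon$ with probability at least $2/3$. It uses $O(M/\epsilon^3)$ independent classical samples, $\widetilde O(N)$ qubits and classical bits, and $\widetilde O(N)$ gates per sample.*

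**Remark 1** A classical learner can store each run and compute $Y$, which lies in $[-1,2]$ by the argument above. This takes $O(M/\epsilon^3)$ samples and $\widetilde O(MN/\epsilon)$ bits.

**Remark 2** For $c=1$, the weights of $f_T$ are $\eta e_t$. Measuring the control qubit in the $X$ basis and projecting onto the vectors $|\underline t\rangle$ produces their quantum state, with probability $(1-\eta/2)^2\,T^{-1}\sum_te_t^2$. This is the kind of output sought in [1], for the network trained by LMS.

## 3 Lifting query lower bounds to independent samples

### 3.1 The gadget

Let $z\in\{\pm1\}^n$. A *random sharing* of $z$ is a matrix $y\in\{\pm1\}^{n\times m}$, uniform subject to $\prod_jy_{g,j}=z_g$ for every row $g$. A *gadget sample* is a triple $(g,j,\xi)$, where $(g,j)$ is uniform and $\xi\in\{\pm1\}$ has mean $\rho\,y_{g,j}$. The sharing is drawn once, and the samples are independent given $y$.

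Fix $\delta\in(0,1)$ and $K\ge1$. We use the constants

$$\gamma=\frac\delta3,\quad h=\Big\lceil\frac{K+4}\gamma\Big\rceil,\quad m=2h\Big\lceil\frac{2(K+2)}\gamma\Big\rceil,\quad s=\frac{2(K+4)}\gamma,\quad p=\frac1{1+\gamma/6},\quad \vartheta=\frac{1-p}{1+s}.$$

Choose $\rho>0$ so small that

$$\rho':=(1+2\rho)^h-1\le\vartheta\,3^{-h}/2.\tag{3.1}$$

In this section, implicit constants depend only on $\delta$ and $K$.

Let $z$ have a product distribution $\mu$, and consider a $(T,S)$-learner that reads gadget samples. We may assume $T\le n^2$, since otherwise our depth bound will exceed $n$. Cut the stream into $L\le1+Tn^{\gamma-1}$ blocks, each of length at most $\lceil n^{1-\gamma}\rceil$. Note that $L\le n^2$. The probability that some row occurs more than $h$ times in some block is at most

$$n^3(2n^{-\gamma})^{h+1}=O(n^{-K-1}).\tag{3.2}$$

The indices $(g,j)$ of the samples and the learner's random string are independent of $y$, so the decision tree can draw them itself. We fix them from now on and assume that the event in (3.2) does not occur. Let $u_i$ be the learner's state after block $i$, with $u_0$ fixed. Given $y$, these states form a Markov chain.

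### 3.2 Influences and their estimation

Generate the bit $\xi_t$ at time $t$ in two stages. First draw $\zeta_t\in\{\pm1\}$ with mean $2\rho y_{g,j}$. Then draw $\xi_t$ with mean $\zeta_t/2$.

Fix a block $i$ and an entering state $u$. Let $W(\cdot|\zeta)$ be the law of the next state given the bits $\zeta$ of the block. Write $\zeta^{\oplus t}$ for $\zeta$ with bit $t$ flipped, and define

$$I_t(\zeta)=\chi^2\big(W(\cdot|\zeta^{\oplus t})\,\big\|\,W(\cdot|\zeta)\big),\qquad Q_g(\zeta)=\frac1{2h}\sum_{t\text{ in row }g}I_t(\zeta).$$

Here $\chi^2(P'\|P)=\sum_v(P'(v)-P(v))^2/P(v)$, and the sum defining $Q_g$ is over the times in the block whose sample comes from row $g$.

Let $\nu_g^y$ be the law of the at most $h$ bits $\zeta_t$ from row $g$. Its density with respect to the uniform law $\mathsf U$ lies in $[1-\rho',1+\rho']\subset[1/2,3/2]$. Put $\nu^y=\bigotimes_g\nu_g^y$. The transition law and the *influence* of row $g$ are

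$$P_i^y(\cdot|u)=\mathbb E_{\zeta\sim\nu^y}W(\cdot|\zeta),\qquad F_{g,i}(u,y)=\mathbb E_{\zeta\sim\nu^y}Q_g(\zeta).$$

The support of $P_i^y(\cdot|u)$ does not depend on $y$.

**Proposition 1** *(a) For every $\zeta$, we have $0\le Q_g(\zeta)\le1$ and $\sum_gQ_g(\zeta)\le2S$.*

*(b) There is a constant $C$ such that, if $y$ and $y'$ differ only in row $g$, then*

$$F_{g,i}(u,y')\le3F_{g,i}(u,y),\qquad \chi^2\big(P_i^{y'}(\cdot|u)\,\big\|\,P_i^y(\cdot|u)\big)\le CF_{g,i}(u,y).$$

**Proof.** (a) Flipping $\zeta_t$ multiplies the probability of $\xi_t$ by $1+X_t$, where $X_t\in\{-2/3,2\}$. Given $\zeta$, the variables $X_t$ are independent, with mean 0 and variance $4/3$. For a next state $v$, put $\alpha_t(v)=\mathbb E[X_t|v]$. Then $W(v|\zeta^{\oplus t})/W(v|\zeta)=1+\alpha_t(v)$. Thus $I_t=\mathbb E\,\alpha_t(v)^2\le4/3$, which gives $Q_g\le1$.

By Jensen's inequality and Hoeffding's lemma, for each $v$,

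$$e^{\|\alpha(v)\|^2/2}\le\mathbb E\Big[e^{\frac12\sum_t\alpha_t(v)X_t}\,\Big|\,v\Big]\le\frac{e^{\|\alpha(v)\|^2/4}}{W(v|\zeta)}.$$

So $\|\alpha(v)\|^2\le4\ln(1/W(v|\zeta))$. There are at most $2^S$ states, and averaging over $v$ gives $\sum_tI_t\le4S\ln2$.

(b) The first inequality follows from the density bounds. For the second, joint convexity of $\chi^2$ allows us to fix the bits of $\zeta$ outside row $g$. Both laws are then mixtures of at most $2^h$ laws $W(\cdot|\zeta)$, which agree pointwise within a factor $3^h$. Their difference at $v$ is at most $\sum_{\zeta,t}|W(v|\zeta^{\oplus t})-W(v|\zeta)|$, where $\zeta$ and $t$ range over row $g$ only. By Cauchy–Schwarz, their $\chi^2$ divergence is at most $h6^h\sum_{\zeta,t}I_t(\zeta)$. Each such $\zeta$ has probability at least $2^{-h-1}$, so this is $O(\mathbb E_{\zeta\sim\nu_g^y}Q_g)$. □

The tree cannot compute $F_{g,i}$, because it does not know $y$. For each row independently, choose a uniformly random set $O_g$ of $m/2$ columns, and call these shares *open*. The open shares are uniform and independent of $z$. Thus the tree can draw both $O=(O_g)_g$ and the open shares without any query.

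In block $i$, let $J_g$ be the set of columns sampled from row $g$. Since $m\ge6h$, we have $\pi_g:=\Pr[J_g\subset O_g]\ge3^{-h}$. Define

$$\hat\nu_g=\mathsf U+\frac{\mathbf 1[J_g\subset O_g]}{\pi_g}\,(\nu_g^y-\mathsf U),\qquad \Phi_{g,i}(u)=\mathbb E_{\zeta\sim\bigotimes_{g'}\hat\nu_{g'}}Q_g(\zeta).$$

By (3.1), $\hat\nu_g$ is a probability distribution. It depends on $y$ only through open shares, and $\mathbb E_O\hat\nu_g=\nu_g^y$. Proposition 1(a) gives

$$\sum_g\Phi_{g,i}(u)\le2S.\tag{3.3}$$

We need $\Phi$ to be almost never much smaller than $F$. For this we use the following theorem of Mossel, Oleszkiewicz and Sen [17]. On a finite product probability space, let $\mathsf T_\vartheta$ be the averaging operator that keeps each coordinate with probability $\vartheta$ and resamples it otherwise. If $q<p<1$ and $\vartheta\le(1-p)/(1-q)$, then every $\Psi\ge0$ satisfies

$$\|\mathsf T_\vartheta\Psi\|_q\ge\|\Psi\|_p.\tag{3.4}$$

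**Proposition 2** *For all fixed $y,g,i,u$,*

$$\Pr_O\big[F_{g,i}(u,y)>n^\gamma\,\Phi_{g,i}(u)+n^{-3}\big]\le n^{-K-4}.$$

**Proof.** Write $F$ and $\Phi$ for the two quantities. We may assume $F\ge n^{-3}$. For each row $g'$ put

$$\tilde\nu_{g'}=\nu_{g'}^y+\vartheta^{-1}(\hat\nu_{g'}-\nu_{g'}^y).$$

Its density is at least $1-\rho'-3^h\rho'/\vartheta\ge0$, so it is a probability distribution. It is a function of $O_{g'}$ with mean $\nu_{g'}^y$, and $\hat\nu_{g'}=\vartheta\tilde\nu_{g'}+(1-\vartheta)\nu_{g'}^y$.

Let $\Psi(O)$ be the mean of $Q_g$ under $\bigotimes_{g'}\tilde\nu_{g'}$. Then $0\le\Psi\le1$, $\mathbb E\Psi=F$ and $\Phi=\mathsf T_\vartheta\Psi$. By (3.4) with $q=-s$,

$$\|\Phi\|_{-s}\ge\|\Psi\|_p\ge F^{1/p}=F^{1+\gamma/6}\ge n^{-\gamma/2}F.$$

Markov's inequality for $\Phi^{-s}$ now gives $\Pr[\Phi<n^{-\gamma}F]\le n^{-\gamma s/2}=n^{-K-4}$. □

### 3.3 The decision tree

Let $i_g$ be the first block $i$ for which

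$$\sum_{i'\le i}\Phi_{g,i'}(u_{i'-1})>n^{-2\gamma},$$

and put $i_g=L+1$ if there is none. The tree will query $z_g$ just before block $i_g$, provided $i_g\le L$. This decision depends only on $O$, the open shares and the earlier states. By (3.3), the number of queries is always at most

$$2SLn^{2\gamma}=O\big((1+T/n)\,Sn^{\delta}\big).\tag{3.5}$$

Let $\mathcal E_g$ consist of $O$, all open shares, and all rows of $y$ other than $g$. It is independent of $z_g$, because $\mu$ is a product distribution.

**Proposition 3** *Consider the two laws of $(u_0,\dots,u_{i_g-1})$ given $\mathcal E_g$ and $z_g=\pm1$. Their total variation distance, averaged over $\mathcal E_g$, is $O(n^{-K-2})$.*

**Proof.** Let $F_i^*$ be the maximum of $F_{g,i}(u_{i-1},y)$ over all values of row $g$. Put $\beta^2=6n^{-\gamma}$. Let $i^*$ be the first $i$ such that $i=i_g$ or $\sum_{i'\le i}F_{i'}^*>\beta^2$. Given $\mathcal E_g$, the event $i<i^*$ is determined by $u_0,\dots,u_{i-1}$.

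We first show that $i^*=i_g$ with high probability. For fixed $y$, the states are independent of $O$. So, except with probability $n^{-K-2}$, the event in proposition 2 occurs at none of the $L\le n^2$ pairs $(i,u_{i-1})$. In that case proposition 1(b) gives

$$\sum_{i<i_g}F_i^*\le3\big(n^\gamma n^{-2\gamma}+n^{-1}\big)\le\beta^2,$$

and hence $i^*=i_g$. This holds for every $y$, and therefore for both values of $z_g$. It suffices to prove the proposition with $i^*$ in place of $i_g$.

Fix $\mathcal E_g$, and let $\mathbf v\in\{\pm1\}^{m/2}$ be the shares of row $g$ that are not open. Let $P_{\mathbf v}$ be the law of $(u_0,\dots,u_{i^*-1})$, and take the all-ones vector $\mathbf 1$ as a reference. Then

$$\frac{P_{\mathbf v}}{P_{\mathbf 1}}=\prod_{i<i^*}\big(1+\Delta_i(\mathbf v)\big),$$

where $1+\Delta_i(\mathbf v)$ is the ratio of the transition probabilities in block $i$. For fixed states, $\Delta_i$ depends on at most $h$ coordinates of $\mathbf v$. Under $P_{\mathbf 1}$, given the earlier states, it has mean 0 and second moment at most $CF_i^*$.

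For complex $\omega$, expand

$$R(\omega,\mathbf v)=\prod_{i<i^*}\big(1+\omega\Delta_i(\mathbf v)\big)=\sum_{j\ge0}\omega^jR_j(\mathbf v).$$

The conditional mean of $|1+\omega\Delta_i|^2$ is at most $\exp(C|\omega|^2F_i^*)$. Therefore the partial products of $|1+\omega\Delta_i|^2\exp(-C|\omega|^2F_i^*)$ form a supermartingale under $P_{\mathbf 1}$. Since $\sum_{i<i^*}F_i^*\le\beta^2$, we obtain $\mathbb E|R(\omega,\mathbf v)|^2\le e^C$ whenever $|\omega|=1/\beta$. Parseval's identity on this circle gives

$$\mathbb E|R_j(\mathbf v)|\le e^{C/2}\beta^j.\tag{3.6}$$

The function $R_j$ is a sum of terms, each depending on at most $jh$ coordinates of $\mathbf v$. If $j<m/(2h)$, it is thus orthogonal to the parity $\mathrm{par}(\mathbf v)$ of all $m/2$ coordinates. Conditioning on $z_g$ makes $\mathbf v$ uniform in one of the two parity classes. The required distance is therefore

$$\mathbb E_{P_{\mathbf 1}}\Big|\mathbb E_{\mathbf v}\big[\mathrm{par}(\mathbf v)R(1,\mathbf v)\big]\Big|\le e^{C/2}\sum_{j\ge m/(2h)}\beta^j=O(n^{-K-2}),$$

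where $\mathbf v$ is uniform, and we used (3.6) and the choice of $m$. □

Now reveal the real experiment in the following order.

**Step 1.** Reveal $O$ and the open shares.

**Step 2.** For $i=1,\dots,L$, reveal the bits $z_g$ with $i_g=i$, in increasing order of $g$. Then reveal $u_i$.

**Step 3.** Reveal the remaining bits of $z$, in increasing order of $g$.

The decision tree performs Steps 1 and 2. It obtains each $z_g$ by a query. It draws each $u_i$ from its conditional law in the real experiment, given everything revealed so far. If that history has probability zero, it acts arbitrarily. Finally it outputs what the learner would output in state $u_L$.

Run the tree on $z\sim\mu$, and append Step 3 for the analysis. This experiment differs from the real one only in that each newly revealed $z_g$ has conditional law exactly $\mu_g$. Coupling the two experiments step by step, their total variation distance is at most

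$$\sum_g\mathbb E\,\Big|\Pr\big[z_g=1\mid\text{history just before }z_g\text{ is revealed}\big]-\mu_g(1)\Big|,$$

where probabilities and expectations refer to the real experiment. The history in the $g$-th term is a function of $\mathcal E_g$ and $(u_0,\dots,u_{i_g-1})$. By Jensen's inequality and Bayes' rule, this term is at most the average distance in proposition 3. The sum is therefore $O(n^{-K-1})$. Together with (3.2) and (3.5), this proves

**Theorem 3** *For every $\delta\in(0,1)$ and $K\ge1$ there are constants $m$ and $\rho>0$ with the following property for all large $n$. For every classical $(T,S)$-learner and every product distribution $\mu$ on $\{\pm1\}^n$, there is a randomized decision tree of depth*

$$O\big((1+T/n)\,Sn^\delta\big)$$

*such that, for $z\sim\mu$, the following two pairs are within total variation distance $n^{-K}$:*

- *$z$ and the output of the tree on $z$;*
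- *$z$ and the output of the learner on gadget samples from a random sharing of $z$.*

**Remark 3** A learner can recover any chosen $z_g$ with $O(n\log n)$ samples and $O(\log n)$ bits, and it can treat $\Omega(S/\log n)$ bits in parallel. For $T\gg n\log n$ and $S\gg\log n$, it can thus compute the parity of $\min\{n,\Omega(TS/(n\log^2n))\}$ bits. In this range the depth in theorem 3 is optimal up to $n^{\delta+o(1)}$ whenever $TS\le n^2$.

## 4 The classical cost of the optimal loss

### 4.1 Encoding Forrelation in an RBF network

Fix an integer $k\ge2$ and gadget constants $m,\rho$. Let $d$ be a power of two, $D=d^w$, $n=kD$ and $q=km$. Write $z=(z_1,\dots,z_k)$, where each $z_l$ is indexed by $\mathbf u\in[d]^w$. Let $H=H_d^{\otimes w}$ be the normalized Hadamard matrix, and define

$$\mathrm{forr}(z)=\frac1D\,z_1^TH\,\mathrm{diag}(z_2)\,H\cdots\mathrm{diag}(z_{k-1})\,Hz_k.$$

Give the $j$-th share of $z_l(\mathbf u)$ the *layer* $a=(l-1)m+j$, and denote it by $y_a(\mathbf u)$. A gadget sample is then a triple $(a,\mathbf u,\xi)$. For $i\in[d]$, let $\mathbf v_a(i)$ be the $i$-th standard basis vector of $\mathbf R^d$ if $l$ is odd, and the $i$-th column of $H_d$ if $l$ is even.

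Put $\alpha=w^{-1/4}$, and let $\alpha_0\in(0,1]$ be chosen later. For each gadget sample draw fresh uniform signs $s_0,\dots,s_{w+1}$, with product $\chi$. Form the point

$$\mathbf x=\big(s_0(\mathbf e_a+\xi\mathbf e_{a+1}),\ s_1\alpha\mathbf v_a(u_1),\dots,s_w\alpha\mathbf v_a(u_w),\ s_{w+1}\alpha_0\big)\in[-1,1]^{q+2+wd}.$$

Let $r_1=\chi\,\mathbf 1[a=1]$ and $r_q=\chi\xi\,\mathbf 1[a=q]$. The two labels $r^\pm=r_1\pm r_q$ define two distributions $\mathcal D_y^\pm$. Finally, set

$$\Gamma=e^{-2-\sqrt w-\alpha_0^2}\sinh(\alpha_0^2)\sinh^w(\alpha^2),\qquad \theta=\Big(\frac{\sqrt d\,\sinh(\alpha^2/\sqrt d)}{\sinh(\alpha^2)}\Big)^w.$$

The function $\sinh(t)/t$ is increasing for $t>0$ and lies between 1 and $e^{t^2/6}$. Hence $e^{-1/6}\le\theta\le1$.

**Proposition 4** *If $M=\tau qD/\Gamma$ with $0<\tau\le1/18$, then for every sharing $y$ of $z$,*

$$\mathcal L_M(\mathcal D_y^+)-\mathcal L_M(\mathcal D_y^-)=\frac{4\tau^{q-1}}q\Big[\rho(-\rho\sinh1)^{q-1}\theta^{k-1}\,\mathrm{forr}(z)+E\Big],\qquad|E|\le2\cdot9^q\tau.$$

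**Proof.** Let $\mathcal G$ be the integral operator with kernel $G$ on $L^2$ of the sample space. The standard solution of ridge regression gives $\mathcal L_M=\langle r,(I+M\mathcal G)^{-1}r\rangle$.

All the points have squared norm $2+\sqrt w+\alpha_0^2$. For a uniform sign $s'$, we have $\mathbb E\,s'e^{ss't}=s\sinh t$. Thus $\mathcal G$ preserves the functions of the form $\chi\,\varphi(a,\mathbf u,\xi)$. On these functions, its kernel is

$$e^{-2-\sqrt w-\alpha_0^2}\sinh(\alpha_0^2)\,\sinh\langle\mathbf e_a+\xi\mathbf e_{a+1},\mathbf e_{a'}+\xi'\mathbf e_{a'+1}\rangle\prod_{i=1}^w\sinh\big(\alpha^2\langle\mathbf v_a(u_i),\mathbf v_{a'}(u_i')\rangle\big).$$

This equals $\Gamma\widetilde G$, where $\widetilde G$ is symmetric and block tridiagonal in the layers. Its entries are

$$\sinh2\cdot\mathbf 1[\xi=\xi',\mathbf u=\mathbf u']\quad(a'=a),\qquad\quad\xi\sinh1\cdot V_a(\mathbf u,\mathbf u')\quad(a'=a+1).$$

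Here $V_a=\theta H$ if $m$ divides $a$, and $V_a=I$ otherwise. In particular, $\|\widetilde G\|\le\sinh2+4\sinh1<9$.

The triple $(a,\mathbf u,\xi)$ has probability $(1+\rho\xi y_a(\mathbf u))/(2qD)$. So on this subspace $M\mathcal G=\tau\mathcal T$, where

$$\mathcal T=\widetilde G\,\mathrm{diag}\big((1+\rho\xi y_a(\mathbf u))/2\big).$$

The operator $\mathcal T$ is self-adjoint on $L^2$ and has norm at most 9. The difference of the two losses is $4\langle r_1,(I+\tau\mathcal T)^{-1}r_q\rangle$. In its Neumann series, the terms of order less than $q-1$ vanish by tridiagonality. Since $\|r_1\|\|r_q\|=1/q$, the terms of order at least $q$ contribute at most $(8/q)(9\tau)^q$.

The term of order $q-1$ passes through each layer once. Put $Y_a=\mathrm{diag}(y_a)$. A function $\xi\varphi(\mathbf u)$ on layer $a+1$ is sent by $\mathcal T$ to $\xi\rho\sinh1\cdot(V_aY_{a+1}\varphi)(\mathbf u)$ on layer $a$. Therefore

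$$\langle r_1,\mathcal T^{q-1}r_q\rangle=\frac{\rho(\rho\sinh1)^{q-1}}{qD}\,\mathbf 1^TY_1V_1Y_2\cdots V_{q-1}Y_q\mathbf 1=\frac{\rho(\rho\sinh1)^{q-1}\theta^{k-1}}q\,\mathrm{forr}(z).\qquad\square$$

### 4.2 The memory–sample tradeoff

Fix $\delta\in(0,1)$. Put $\delta_0=\delta/10$ and $k=\lceil1/\delta_0\rceil$. Take $m$ and $\rho$ from theorem 3, with exponent $\delta_0$ and $K=k^2$.

The coefficient of $\mathrm{forr}(z)$ inside the bracket of proposition 4 is known, and its absolute value is at least $\rho^qe^{-k/6}$. Choose the constant $\tau$ small enough, and then the constant $\epsilon$ small enough. Then $\epsilon$-approximations of the two losses determine $\mathrm{forr}(z)$ to within $2^{-5k}/8$.

Given a large $M$, let $d$ be the least power of two that is at least $(\log_2M)^{1/\delta_0}$. Let $w=\lfloor(1-\delta_0)\log M/\log d\rfloor$. Then

$$M^{1-\delta_0-o(1)}\le D\le M^{1-\delta_0},\qquad N=q+2+wd=\mathrm{polylog}\,M.$$

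Since $w\le d^{\delta_0}$, we have $e^{-2-\sqrt w}\sinh^w(\alpha^2)\ge e^{-2-\sqrt w}w^{-w/2}\ge M^{-\delta_0/2-o(1)}$. The remaining factor of $\Gamma$ is $(1-e^{-2\alpha_0^2})/2$, which takes every sufficiently small positive value. We can therefore choose $\alpha_0$ so that $M=\tau qD/\Gamma$.

Suppose that a $(T,S)$-learner estimates $\mathcal L_M$ to error $\epsilon$ with probability $2/3$ on every distribution. Convert gadget samples into samples of $\mathcal D_y^\pm$, and run one copy of the learner for each sign. Repeat a constant number of times and take medians. This gives an $(O(T),O(S))$-learner on gadget samples, with an arbitrarily small constant error probability. It accepts if $\mathrm{forr}(z)\ge2^{-5k}$ and rejects if $|\mathrm{forr}(z)|\le2^{-5k-1}$.

Let $f(z)$ be its acceptance probability, averaged over the sharing. By fact (A1) of the appendix, we can arrange that

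$$\mathbb E_{p_1}f-\mathbb E_{\mathrm{unif}}f=\Omega(1).\tag{4.1}$$

Let $t=O((1+T/n)Sn^{\delta_0})$ be the depth in theorem 3. For each product distribution $\mu$ with means in $[-1/2,1/2]$, that theorem gives a tree whose acceptance probability $f_\mu$ satisfies $\mathbb E_\mu|f-f_\mu|\le n^{-K}$. There are at most $n^\ell$ biased characters of degree $\ell$, each bounded by $2^\ell$. By (A3), for $\ell\le k(k-1)$,

$$\mathrm{wt}_\ell^\mu(f)\le\mathrm{wt}_\ell^\mu(f_\mu)+(2n)^\ell n^{-K}=O\big((t\log D)^{\ell/2}\big).$$

Inserting this in (A2) and comparing with (4.1) gives $t=\Omega(D^{1-1/k}/\log D)$. Hence

$$(1+T/n)\,S\ge D^{1-2\delta_0-o(1)}.\tag{4.2}$$

If $T\ge n$, then $TS\ge D^{2-2\delta_0-o(1)}$. If $T<n$, then $S\ge D^{1-2\delta_0-o(1)}$. In the latter case we can also replace the learner by one that stores all its gadget samples in $O(T\log n)$ bits. Applying (4.2) to that learner gives $T\ge D^{1-2\delta_0-o(1)}$.

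In both cases $T\ge M^{1-3\delta_0-o(1)}$ and $TS\ge M^{2-6\delta_0-o(1)}$. We conclude with

**Theorem 4** *For every $\delta\in(0,1)$ there is a constant $\epsilon>0$ such that the following holds for all large $M$, in a dimension $N=(\log M)^{O_\delta(1)}$. Suppose that a classical $(T,S)$-learner estimates $\mathcal L_M(\mathcal D)$ to additive error $\epsilon$, with probability at least $2/3$, for every distribution $\mathcal D$ on $[-1,1]^N\times\{-1,0,1\}$. Then*

$$TS\ge M^{2-\delta}\qquad\text{and}\qquad T\ge M^{1-\delta}.$$

**Remark 4** Remark 1 attains $TS=M^{2+o(1)}$ in this setting. Moreover, a classical learner with unlimited memory can simulate any quantum learner, so $T\ge M^{1-\delta}$ also holds for quantum learners. The least achievable product $TS$ thus lies between $M^{2-\delta}$ and $M^{2+o(1)}$ classically, and between $M^{1-\delta}$ and $M^{1+o(1)}$ quantumly.

## 5 Conclusions

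A quantum computer can train an RBF network in one pass and estimate the optimal loss using polylogarithmic memory in polylogarithmic dimension. On independent samples, a classical computer needs exponentially more memory at the same sample size, or almost quadratically more samples at the same memory. The lifting theorem is not specific to RBF networks. It transfers any query lower bound that holds under a product distribution, and, as in section 4.2, lower bounds that follow from low-degree Fourier weights.

The results have three limitations. The separation concerns the value of the loss, and we make no claim about predictions at prescribed points. The accuracy in theorem 4 is a very small constant that depends on $\delta$, and the hard distributions are constructed for the purpose. Finally, the tree in theorem 3 depends on the product distribution. We do not know whether one tree can work for every input.

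## Appendix A: Brief overview of k-Forrelation

Fix $k\ge2$ and let $n=kD$. Let $\mu$ be a product distribution on $\{\pm1\}^n$ with means $\bar z_g\in[-1/2,1/2]$. The biased Fourier weight of $f$ at level $\ell$ is

$$\mathrm{wt}_\ell^\mu(f)=\sum_{|U|=\ell}\Big|\mathbb E_\mu\Big[f(z)\prod_{g\in U}\frac{z_g-\bar z_g}{\sqrt{1-\bar z_g^2}}\Big]\Big|.$$

We use three facts from section 3 of [19]. The third rests on Tal's bound [20]. Implicit constants depend only on $k$.

**(A1)** For uniform $z$, $\Pr[|\mathrm{forr}(z)|>2^{-5k-1}]=O(1/D)$. There is a distribution $p_1$ under which $\Pr[\mathrm{forr}(z)\ge2^{-5k}]=\Omega(1)$.

**(A2)** For the same $p_1$ and every $f:\{\pm1\}^n\to[0,1]$,

$$\big|\mathbb E_{p_1}f-\mathbb E_{\mathrm{unif}}f\big|=O\Big(\sup_\mu\sum_{\ell=k}^{k(k-1)}D^{-\ell(1-1/k)/2}\,\mathrm{wt}_\ell^\mu(f)\Big),$$

where the supremum is over the product distributions just described.

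**(A3)** If $f$ is the acceptance probability of a randomized decision tree of depth $t\ge1$, then $\mathrm{wt}_\ell^\mu(f)=O((t\log D)^{\ell/2})$ for every such $\mu$ and every $\ell\le k(k-1)$.
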